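# Limits of robust empirical Bayes adaptation: a characterization of the second-moment class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delatte (2026) combines an unbiased estimator with a biased one by fitting a family of least favorable priors by maximum marginal likelihood. We ask when this method matches an oracle who knows the set of priors. We consider $p$ effects with independent homoskedastic Gaussian errors, and sets of priors that bound the average of a cost $f$ of the biases. Among continuous costs that vanish only at zero and tend to infinity, the oracle risk is attained as $p\to\infty$ at every noise level if and only if $f(b)=cb^2$. We then determine how the method fails for the costs $|b|^q$, $0\le q\le\infty$, whose endpoints are the coordinatewise contamination and support classes. If $q<2$, every nontrivial set contains a prior under which the estimator converges to the unbiased one, so the oracle's entire gain is lost. If $q>2$, the maximal risk relative to the unbiased estimator is asymptotic to $w\frac{q-2}{q+2}\log p$, where $w$ is the inverse-variance weight of the biased estimator.

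KEYWORDS: robust Bayes; empirical Bayes; least favorable priors; James–Stein estimator; lower bounds

## 1 Introduction

### 1.1 Motivation and results

An observational study can sharpen the estimate from a randomized controlled trial (RCT) only if something is known or learned about its bias. Delatte (2026) encodes such knowledge in a set of priors $\Gamma(M)$. One of that paper's two adaptation strategies learns the state $M$ by fitting the least favorable priors of these sets to the data. Its general implementation, Algorithm ReBA, uses maximum marginal likelihood. It is applied to three classes: bounded second moment, bounded support, and contamination of a point mass at zero.

A single effect carries too little information to recover $M$. A natural test of the method is therefore whether, given many effects, it does as well as an oracle who knows $M$. The second-moment class passes this test. It yields a positive-part rule of James–Stein type, close to the estimator of Green and Strawderman (1991). We show that no other regular moment constraint passes at all noise levels.

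Our first result is a characterization (Theorem 3.1). Let $\Gamma(M)$ bound the mean of a continuous cost $f$ that vanishes only at zero and tends to infinity. If $f$ is not quadratic, there is a smooth, compactly supported prior under which the method loses a fixed fraction of the oracle's gain. The loss occurs at all small noise levels and persists as the number $p$ of effects grows. The reason is that least favorable priors minimize Fisher information, whereas likelihood recovers the mean of $f$ under all priors only in an exponential family with statistic $f$. Only the normal family has both properties.

Our second set of results concerns the costs $|b|^q$ and holds at every noise level (Theorems 4.2 and 4.3). The table reports the risk per coordinate for estimating the bias, normalized so that using the RCT alone gives one.

| Class | Oracle risk attained as $p\to\infty$ | Maximal risk over all biases |
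|---|---|---|
| $0\le q<2$ (contamination at $q=0$) | No: all gain can be lost on every nontrivial set | Bounded in $p$ |
| $q=2$ (second moment) | Yes | Bounded in $p$ |
| $2<q\le\infty$ (support at $q=\infty$) | No | $\frac{q-2}{q+2}\log p+O(\sqrt{\log p})$ |

The least favorable priors have no known closed form for $q\ne2$. Our main tool is a two-sided bound on their marginal densities, uniform in the state (Proposition 4.1). It shows that the likelihood responds to the moment of order $1+q/2$, although the class restricts the moment of order $q$. These orders agree only at $q=2$.

These results limit the extension of the method to many effects. They do not contradict the single-effect results of Delatte (2026), whose multivariate appendix applies empirical Bayes only to the second-moment class.

Section 2 defines the estimator, Section 3 gives the characterization, and Section 4 treats power costs. Proofs are in Appendix A.

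### 1.2 Literature review

Least favorable priors for a normal mean are studied by Bickel (1981) under support constraints, by Bickel and Collins (1983) under contamination, and by Feldman (1991) and Donoho and Johnstone (1994) under moment constraints. Johnstone (2019) gives a full account. Koenker and Gu (2026) document numerically the nearly exponential tails in the contamination case. That literature studies one set at a time, while we study estimation of the set.

Marginal likelihood is known to be fragile under a wrong working prior. Xie, Kou, and Brown (2012) show this in simulations. Ghosh, Ignatiadis, Koehler, and Lee (2026, Example 7) give a Gaussian working model in which likelihood misses the best rule of that model. Johnstone and Silverman (2004) and Castillo and Mismer (2018) show how the tails of the slab matter for spike-and-slab priors. Our benchmark is easier to meet than the best rule in the model: it is the worst-case risk over a set containing the true prior, and the working prior is least favorable for that same set. We obtain a necessary and sufficient condition for meeting it, and the exact leading constant of the maximal risk for $q>2$. In contrast, Jiang and Zhang (2009) prove adaptive minimaxity over $\ell_q$ balls when the likelihood is maximized over all priors.

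The link between moment matching and exponential families goes back to Gauss's principle (Campbell, 1970) and to Savage (1971). Grünwald and Dawid (2004) relate it to robust Bayes problems. Our tail bounds adapt the exponential weights of Agmon (1982) to Bayes risks, and they use the differential inequality of Hodges and Lehmann (1951).

*Notation.* For $D\sim\mathcal N(b,\sigma^2)$, let $R(h,b)=\mathbb E_b(h(D)-b)^2$ and $B(h,\pi)=\int R(h,b)\,d\pi(b)$. A prior $\pi$ has marginal density $\psi_\pi$, score $s_\pi=\psi_\pi'/\psi_\pi$, and posterior mean $h_\pi(x)=x+\sigma^2s_\pi(x)$. Fisher information is $I(\psi)=\int\psi'^2/\psi$. The variable $Z$ is standard normal with density $\phi$.

## 2 Robust empirical Bayes estimators for many effects

### 2.1 Gaussian experiment and classes of priors

We use the spherical model of Delatte (2026, Appendix A.3). The estimators $\hat{\boldsymbol\tau}_{\rm RCT}\sim\mathcal N(\boldsymbol\tau,\sigma_{\rm RCT}^2I_p)$ and $\hat{\boldsymbol\tau}_{\rm OS}\sim\mathcal N(\boldsymbol\tau+\mathbf b,\sigma_{\rm OS}^2I_p)$ are independent, with known variances. Put $\sigma^2=\sigma_{\rm RCT}^2+\sigma_{\rm OS}^2$, $w=\sigma_{\rm RCT}^2/\sigma^2$, and

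$$\mathbf D=\hat{\boldsymbol\tau}_{\rm OS}-\hat{\boldsymbol\tau}_{\rm RCT}\sim\mathcal N(\mathbf b,\sigma^2I_p).$$

An estimator $h$ of the bias defines the combination $\hat{\boldsymbol\tau}_{\rm RCT}+w(\mathbf D-h(\mathbf D))$. Its risk, divided by that of the RCT, is

$$1-w+w\,R_p(h,\mathbf b)/\sigma^2,\qquad R_p(h,\mathbf b)=p^{-1}\mathbb E\|h(\mathbf D)-\mathbf b\|^2. \tag{1}$$

It therefore suffices to study $R_p$ and its integral $B_p(h,\Pi)$ under a prior $\Pi$ on $\mathbb R^p$. The RCT corresponds to $h(\mathbf D)=\mathbf D$, with $R_p=\sigma^2$.

A cost $f$ defines the sets

$$\Gamma^p(M)=\Big\{\Pi:\ \int p^{-1}\sum_{i=1}^pf(b_i)\,d\Pi\le M\Big\},\qquad M\ge0,$$

and we write $\Gamma(M)=\Gamma^1(M)$. We call $f$ *regular* if it is continuous, $f(0)=0<f(b)$ for $b\ne0$, and $f(b)\to\infty$ as $|b|\to\infty$.

The *power class* of order $q\in(0,\infty)$ has $f(b)=|b|^q$. For $q=0$ we take $f(b)=\mathbb 1\{b\ne0\}$ and $M\in[0,1)$. For $q=\infty$ we let $\Gamma^p(M)$ contain all priors on $[-M,M]^p$. When $p=1$, the orders $2$, $\infty$ and $0$ give the classes $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ of Delatte (2026).

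### 2.2 Least favorable priors and likelihood calibration

Let $J_\sigma(M)=\inf_{\pi\in\Gamma(M)}I(\psi_\pi)$. The next lemma collects standard facts.

**Lemma 2.1.** *For a regular cost or a power class, $J_\sigma(M)$ is attained by a unique prior $\pi_M$. The product $\pi_M^{\otimes p}$ is the unique least favorable prior in $\Gamma^p(M)$. Its coordinatewise Bayes rule is robust Bayes, with risk $B^*_\sigma(M)=\sigma^2-\sigma^4J_\sigma(M)$.*

Write $\psi_M$, $s_M$ and $h_M$ for the marginal, score and Bayes rule of $\pi_M$. The *robust empirical Bayes estimator* is

$$\hat h(\mathbf D)=\big(h_{\hat M}(D_i)\big)_{i\le p},\qquad L_p(M)=p^{-1}\sum_{i=1}^p\log\psi_M(D_i),$$

where $\hat M$ is any measurable rule with $L_p(\hat M)\ge\sup_ML_p(M)-1/p$. This is Algorithm ReBA with exact priors, an unrestricted state, and $p$ coordinates. Our results hold for every such $\hat M$.

We say that the class *adapts at noise level $\sigma$* if, for every state $M>0$,

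$$\limsup_{p\to\infty}\ \sup_{\Pi\in\Gamma^p(M)}B_p(\hat h,\Pi)\le B^*_\sigma(M).$$

## 3 A characterization of the second-moment class

A set of priors describes beliefs about the bias, whereas $\sigma$ depends on sample sizes. It is therefore natural to ask that a class adapt at every noise level.

**Theorem 3.1.** *Let $f$ be a regular cost.*

1. *If $f(b)=cb^2$, the class adapts at every noise level.*
2. *Otherwise, there are a smooth, compactly supported prior density $v$ and constants $\delta,\sigma_0>0$ such that, with $M_v=\int fv$ and for every $\sigma\le\sigma_0$,*
$$\liminf_{p\to\infty}B_p(\hat h,v^{\otimes p})\ \ge\ B^*_\sigma(M_v)+\delta\big(\sigma^2-B^*_\sigma(M_v)\big).$$

Part 1 is the classical adaptivity of James–Stein estimation, and the new content is part 2. The quantity $\sigma^2-B^*_\sigma(M_v)$ is the oracle's gain over the RCT.

The proof passes to the limit $\sigma\to0$. There the least favorable prior becomes the density $u_M^2$ with least Fisher information in $\Gamma(M)$. Selecting any state other than $M_v$ then costs a positive amount on the scale of the oracle's gain. It remains to determine when the likelihood selects $M_v$.

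**Proposition 3.2.** *Let $f$ be a regular cost. Suppose that, for every smooth, compactly supported density $v$, the state $M_v$ maximizes $M\mapsto\int v\log u_M^2$ over $M>0$. Then $f(b)=cb^2$ for some $c>0$.*

*Remark 3.1.* The failure comes from the likelihood criterion. Suppose that one instead minimizes Stein's unbiased risk estimate over a finite grid of states, as in the approach of Xie, Kou, and Brown (2012) and Ghosh et al. (2026). Under $v^{\otimes p}$, the law of large numbers shows that the risk converges to that of the best grid point. This is at most $B^*_\sigma(M)$ for every grid point $M\ge M_v$.

## 4 Power classes: loss of the gain and inflation of the risk

Rescaling the bias only relabels the states of a power class. We therefore set $\sigma=1$ in this section, and let $c,C>0$ denote constants that depend only on $q$. Define

$$r=1+\frac q2,\qquad a=\min(r,2),\qquad \gamma=\frac{(q-2)_+}{q+2}=\frac2a-\frac2r,$$

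with $r=\infty$ and $\gamma=1$ when $q=\infty$.

### 4.1 Least favorable marginals

We attach a scale $\rho=\rho(M)$ to each state. It equals $J_1(M)^{-1/2}$ if $q=0$, $(1+M)^{1/q}$ if $0<q<\infty$, and $1+M$ if $q=\infty$. In each case $\rho$ ranges over $[1,\infty)$.

**Proposition 4.1.** *For each $q\in[0,\infty]$ there is a constant $\rho_0$ such that the following hold.*

1. *For all states and all $x$, $\psi_M(x)\le C\rho^{-1}\exp(-c|x/\rho|^a)$.*
2. *Let $\rho\ge\rho_0$. If $q<\infty$, then $\psi_M(x)\ge c\rho^{-1}\exp(-C|x/\rho|^r)$ for all $x$. If $q=\infty$, then $\psi_M(x)\ge c\rho^{-1}$ for $|x|\le\rho/4$.*
3. *If $q>2$, then $\pi_M$ is supported on $[-C\rho^{1/\gamma},C\rho^{1/\gamma}]$.*
4. *If $q<\infty$ and $\rho\ge\rho_0$, then $s_M(x)^2\le C(1+\rho^{-2}|x/\rho|^q)$. Moreover, $s_M\to0$ locally uniformly as $\rho\to\infty$.*

### 4.2 Costs that grow slower than the square

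For $q<2$ we have $r>q$. A prior can then satisfy the constraint with an arbitrarily small budget and still drive the fitted scale to infinity.

**Theorem 4.2.** *Let $0\le q<2$, and let the biases be i.i.d. from a prior $\pi$ with $\int|b|^{1+q/2}d\pi=\infty$. Then*

$$p^{-1}\mathbb E\|\hat h(\mathbf D)-\mathbf D\|^2\to0\qquad\text{and}\qquad B_p(\hat h,\pi^{\otimes p})\to1.$$

*Every set $\Gamma(M)$ with $M>0$ contains such a prior.*

As $M\to0$, the oracle risk $B_1^*(M)$ tends to zero, while the limit in Theorem 4.2 remains one. In the contamination class, an arbitrarily small share of heavy-tailed biases makes the method discard the whole observational study.

### 4.3 Costs that grow faster than the square

For $q>2$ the likelihood errs in the opposite direction. Accommodating a rare large bias requires a wide prior, which lowers the density of every other observation. The likelihood prefers to ignore the outlier.

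**Theorem 4.3.**

1. *If $0\le q\le2$, then $\sup_p\sup_{\mathbf b}R_p(\hat h,\mathbf b)<\infty$.*
2. *If $2<q\le\infty$, then, as $p\to\infty$,*
$$\sup_{\mathbf b\in\mathbb R^p}R_p(\hat h,\mathbf b)=\gamma\log p+O\big(\sqrt{\log p}\big).$$
*The lower bound is attained at $\mathbf b=(\sqrt{\gamma p\log p},0,\dots,0)$.*
3. *If $2<q\le\infty$, there are priors $\pi^{(m)}$ on $\{0,m\}$ such that, as $m\to\infty$,*
$$\liminf_{p\to\infty}B_p\big(\hat h,(\pi^{(m)})^{\otimes p}\big)\ge(2\gamma-o(1))\log m.$$

By (1), the worst-case risk of the combination built on the support class is asymptotically $w\log p$ times that of the RCT. Together, Theorems 4.2 and 4.3 show that a power class with $q\ne2$ adapts at no noise level.

*Remark 4.1.* Inequality (A.11) below shows that the maximal risk is finite when $p=1$. Fitting each effect separately thus has a risk per coordinate that is bounded in $p$. For $q>2$, the divergence is caused by pooling the effects, the same step that produces the Stein improvement at $q=2$.

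*Remark 4.2.* For a general regular cost, we prove failure only at small noise levels. We do not know whether some nonquadratic cost adapts at a particular larger noise level.

## Appendix A Proofs and additional results

### A.1 Proofs and results for Section 2

Fisher information is weakly lower semicontinuous, convex, and strictly convex on everywhere positive densities (Huber and Ronchetti, 2009, Chapter 4). Convexity implies that it does not increase under convolution. By Cauchy–Schwarz, every density satisfies

$$\|\psi\|_\infty\le\tfrac12\int|\psi'|\le\tfrac12I(\psi)^{1/2}. \tag{A.1}$$

The identity of Brown (1971) and the orthogonality of the posterior mean give

$$B(h,\pi)=\sigma^2-\sigma^4I(\psi_\pi)+\int(h-h_\pi)^2\psi_\pi. \tag{A.2}$$

Now let $\sigma=1$ and drop the subscript $\pi$. The derivative $h'$ is the posterior variance, so $h$ is nondecreasing and $(\log\psi)''\ge-1$. Hence

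$$\log\psi(x+z)\ge\log\psi(x)+s(x)z-z^2/2,\qquad s(x)^2\le2\log\frac{\|\psi\|_\infty}{\psi(x)}. \tag{A.3}$$

The second inequality follows by taking $z=s(x)$, and is a variant of a bound in Jiang and Zhang (2009). If $\pi[-K,K]\ge1/2$, then $\psi(x)\ge\phi(|x|+K)/2$, and so

$$|\log\psi(x)|+s(x)^2\le C(1+K^2+x^2). \tag{A.4}$$

*Proof of Lemma 2.1.* By rescaling, take $\sigma=1$ and write $J=J_1$. The case $M=0$ is trivial. For regular costs and for $q=\infty$, the set $\Gamma(M)$ is weakly compact, so a minimizer exists. For $q=0$, existence is known (Bickel and Collins, 1983; Johnstone, 2019). Strict convexity gives uniqueness.

Exclude $q=\infty$ for the moment. The function $J$ is convex and positive. It tends to zero at the right end of the state space, as one sees from widely spread priors. Thus $J$ is strictly decreasing, $\int f\,d\pi_M=M$, and $J$ has a subgradient $-\lambda<0$ at $M$. It follows that $\pi_M$ maximizes $B(h_\pi,\pi)-\lambda\int f\,d\pi$ over all priors with finite cost.

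Compare $\pi_M$ with $\pi=(1-t)\pi_M+t\delta_b$, and use $B(h_\pi,\pi)\ge(1-t)B(h_M,\pi_M)+tR(h_\pi,b)$. Letting $t\downarrow0$, Fatou's lemma gives

$$R(h_M,b)\le1-J(M)+\lambda(f(b)-M)\qquad\text{for all }b. \tag{A.5}$$

Both sides have the same integral under $\pi_M$, so equality holds $\pi_M$-almost everywhere. For $q=\infty$, the same argument gives $R(h_M,b)\le1-J(M)$ on $[-M,M]$.

Averaging over coordinates shows that the coordinatewise rule has risk at most $1-J(M)$ on $\Gamma^p(M)$. This is the Bayes risk of $\pi_M^{\otimes p}$, so the pair is a saddle point. Any other least favorable prior has the same Bayes rule, hence the same marginal, and so equals $\pi_M^{\otimes p}$. ∎

### A.2 Proofs and results for Section 3

Let $J_0(M)=\inf\{I(v):\int fv\le M\}$, where $v$ ranges over densities. We write $\psi_{M,\sigma}$ and $h_{M,\sigma}$ when $\sigma$ varies, and set $\psi_{M,0}=u_M^2$.

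**Lemma A.1.** *Let $f$ be regular. Then $J_0$ is strictly convex on $(0,\infty)$ and tends to zero at infinity. It is attained by a unique density $u_M^2$, where $u_M>0$ is $C^2$ and $\int fu_M^2=M$. For a subgradient $-\lambda_M$ of $J_0$ at $M$,*

$$4u_M''=\big(\lambda_M(f-M)-J_0(M)\big)u_M. \tag{A.6}$$

*If $M_n\to M>0$ and $0\le\sigma_n\to0$, then $J_{\sigma_n}(M_n)\to J_0(M)$, and $\psi_{M_n,\sigma_n}^{1/2}\to u_M$ locally uniformly and weakly in $H^1(\mathbb R)$.*

*Proof.* Existence, convexity, the limit at infinity and the binding constraint follow as in Lemma 2.1. If $u^2$ is a minimizer with $u\ge0$, then $u$ minimizes $4\int u'^2+\lambda_M\int fu^2$ subject to $\int u^2=1$. The Euler–Lagrange equation is (A.6), so $u$ is $C^2$. At a zero of $u$ we would also have $u'=0$, which forces $u\equiv0$. Hence every nonnegative minimizer of the penalized problem is positive, and strict convexity of $I$ makes it unique. Two states therefore cannot share a subgradient, so $J_0$ is strictly convex.

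For the last claim, the priors $\pi_{M_n}$ are tight, and $J_{\sigma_n}(M_n)\le J_0(M_n)\to J_0(M)$. Any weak limit of the priors is also the limit of their marginals. It has cost at most $M$ and information at most $J_0(M)$, so it equals $u_M^2$. Lower semicontinuity gives the convergence of the values. The square roots of the marginals are bounded in $H^1$, which gives the stated modes of convergence. ∎

*Proof of Proposition 3.2.* By Lemma A.1, $\log u_M(b)$ is jointly continuous in $(M,b)$. By smoothing, the hypothesis therefore extends to all finitely supported priors with positive cost.

Fix $0<M_1<M_2$, a point $b_1$ with $f(b_1)>M_2$, and any $b\in\mathbb R$. For $y\in\mathbb R$, put $P_y=(1-y/f(b_1))\delta_0+(y/f(b_1))\delta_{b_1}$. The signed measure $\nu=\delta_b-P_{f(b)}$ has mass zero and cost zero. For $M\in(M_1,M_2)$ and all small $t>0$, the measure $P_M+t\nu$ is thus a prior with cost $M$. The function

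$$G(M,t)=\sup_{M'>0}\int\log u_{M'}\,d(P_M+t\nu)$$

is a supremum of affine functions, hence convex. By hypothesis,

$$G(M,t)=\int\log u_M\,dP_M+t\,k(M),\qquad k(M)=\int\log u_M\,d\nu.$$

Smoothing in $M$ preserves convexity and gives a Hessian whose $tt$ entry is zero. Its mixed entry must then vanish, so $k$ is constant on $(M_1,M_2)$. Since $b$ was arbitrary, $\log u_M-\log u_{M'}$ is an affine function of $f$ for all $M,M'\in(M_1,M_2)$. Since the interval was arbitrary,

$$\log u_M=g-\beta(M)f-\beta_0(M)\qquad\text{for all }M>0,\quad g=\log u_1.$$

Distinct states give distinct densities, so $\beta$ is injective. In particular $f$ is $C^2$. By (A.6),

$$\frac{u_M''}{u_M}=(g''+g'^2)-\beta(M)\,(f''+2f'g')+\beta(M)^2f'^2$$

lies in the span of $1$ and $f$. Using three values of $\beta$, we find that $f'^2$ lies in this span. Since $f(0)=f'(0)=0$, we get $f'^2=4cf$ for some $c>0$. As $f>0$ away from zero, $\sqrt f$ has constant slope of size $\sqrt c$ on each half-line. Thus $f(b)=cb^2$. ∎

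*Proof of Theorem 3.1, part 1.* Take $\sigma=c=1$, so that $\pi_M=\mathcal N(0,M)$. Let $Q=\|\mathbf D\|^2/p$ and $y=(1+\hat M)/\max(1,Q)$. The definition of $\hat M$ gives $\log y+1/y-1\le2/p$, so $y=1+O(p^{-1/2})$ uniformly in the data. Therefore $\hat h$ is within Euclidean distance $O(1)$ of the positive-part James–Stein rule. For $p\ge3$, that rule satisfies $R_p\le2/p+\|\mathbf b\|^2/(p+\|\mathbf b\|^2)$ (Johnstone, 2019, Chapter 2). By Jensen's inequality, $B_p(\hat h,\Pi)\le M/(1+M)+O(p^{-1/2})$ on $\Gamma^p(M)$, and $M/(1+M)=B_1^*(M)$. ∎

*Proof of Theorem 3.1, part 2.* Proposition 3.2 provides a smooth, compactly supported density $v$ and a state $M'$ such that $\mathcal L(M')>\mathcal L(M_v)$, where $\mathcal L(M)=\int v\log u_M^2$. We have $I(v)<\infty$ because $v'^2\le2\|v''\|_\infty v$. Let $v_\sigma$ be the marginal of $v$, and let $\mathcal L_\sigma(M)=\int v_\sigma\log\psi_{M,\sigma}$.

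*Step 1: $p\to\infty$ at fixed $\sigma$.* On an interval $[0,K]$, the priors $\pi_M$ are tight. By uniqueness, they are weakly continuous in $M$. Hence $\log\psi_M(D)$ and $(h_M(D)-b)^2$ are continuous in $M$, and (A.4) gives them integrable envelopes. By the uniform law of large numbers, their sample averages converge almost surely, uniformly on $[0,K]$.

For $M>K$, (A.1) bounds both $L_p(M)$ and $\mathcal L_\sigma(M)$ by $\frac12\log J_\sigma(K)$. This is below $\mathcal L_\sigma(0)-1$ when $K$ is large. So $\hat M$ approaches the nonempty compact set $\mathcal M_\sigma$ of maximizers of $\mathcal L_\sigma$. Fatou's lemma gives

$$\liminf_pB_p(\hat h,v^{\otimes p})\ge\min_{M\in\mathcal M_\sigma}B(h_{M,\sigma},v). \tag{A.7}$$

*Step 2: the selected state as $\sigma\to0$.* If $\sigma_n\to0$ and $M_n\to M>0$, then $\mathcal L_{\sigma_n}(M_n)\to\mathcal L(M)$. On a compact neighborhood of the support of $v$, this follows from Lemma A.1. Outside it, a rescaled (A.4) gives $|\log\psi_{M_n,\sigma_n}(x)|\le C(1+x^2)/\sigma_n^2$, while the integral of $(1+x^2)v_{\sigma_n}$ is $O(e^{-c/\sigma_n^2})$.

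Now let $\sigma_n\to0$ and $M_n\in\mathcal M_{\sigma_n}$. Then $\liminf\mathcal L_{\sigma_n}(M_n)\ge\mathcal L(M')$. No subsequence of $M_n$ tends to infinity, because $\mathcal L_\sigma(M)\le\frac12\log J_0(M)$.

No subsequence tends to zero either. Along such a subsequence, $\psi_{M_n,\sigma_n}$ would converge weakly to $\delta_0$, while $v_{\sigma_n}\to v$. The Kullback–Leibler divergence $\int v_{\sigma_n}\log(v_{\sigma_n}/\psi_{M_n,\sigma_n})$ would then tend to infinity. Since $\int v_\sigma\log v_\sigma\le\log\|v\|_\infty$, this would force $\mathcal L_{\sigma_n}(M_n)\to-\infty$.

Passing to a subsequence, we thus have $M_n\to M\in(0,\infty)$ with $\mathcal L(M)\ge\mathcal L(M')$. In particular $M\ne M_v$.

*Step 3: the excess risk.* Let $s_n$ be the score of $\psi_{M_n,\sigma_n}$, and let $s=2u_M'/u_M$. By Lemma A.1, $s_n\to s$ weakly in $L^2$ on compact sets. By (A.2) and $I(v_\sigma)\le I(v)$,

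$$\sigma_n^{-4}\big(B(h_{M_n,\sigma_n},v)-\sigma_n^2\big)\ge-I(v)+\int\big(s_n-v_{\sigma_n}'/v_{\sigma_n}\big)^2v_{\sigma_n}.$$

Restrict the integral to compact subsets of $\{v>0\}$, apply weak lower semicontinuity, and let the subsets increase. The lower limit of the right side is at least

$$\int(s^2v-2sv')=\int\frac{4u_M''}{u_M}\,v=\lambda_M(M_v-M)-J_0(M).$$

Also $\sigma_n^{-4}(\sigma_n^2-B^*_{\sigma_n}(M_v))\to J_0(M_v)$. Therefore

$$\liminf_n\frac{B(h_{M_n,\sigma_n},v)-B^*_{\sigma_n}(M_v)}{\sigma_n^2-B^*_{\sigma_n}(M_v)}\ge\frac{J_0(M_v)-J_0(M)+\lambda_M(M_v-M)}{J_0(M_v)}>0,$$

by strict convexity of $J_0$. Every sequence $(\sigma_n,M_n)$ as above has such a subsequence. The ratio is thus bounded below by some $\delta>0$ for all small $\sigma$ and all states in $\mathcal M_\sigma$. Inequality (A.7) completes the proof. ∎

### A.3 Proofs and results for Section 4

Throughout, $\sigma=1$ and $J=J_1(M)$. The first lemma says that a Bayes rule keeps a moderate risk when its prior is reweighted slowly. It will give upper bounds on the tails.

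**Lemma A.2.** *There is a universal constant $C_0$ such that, for every prior $\pi$ and every bounded $\kappa$-Lipschitz function $\theta$,*

$$\int\big(R(h_\pi,b)-1-C_0\kappa^2\big)e^{\theta(b)}\,d\pi(b)\le0.$$

*Proof.* Let $G$ be the prior proportional to $e^\theta\pi$, and let $X=b+Z$ with $b\sim G$. The posterior of $G$ at $x\pm\kappa$ is the posterior of $\pi$ at $x$, reweighted by $e^{\theta(b)\pm\kappa b}$. This weight is nondecreasing for the plus sign and nonincreasing for the minus sign. Hence

$$h_G(x-\kappa)\le h_\pi(x)\le h_G(x+\kappa).$$

By (A.2), it suffices to show $\|h_G(X)-h_G(X\pm\kappa)\|_2\le C\kappa$, and by reflection we treat the minus sign.

The function $K(u)=\log\mathbb E[e^{uZ}\mid X]$ is convex, and $K'(u)=X-h_G(X-u)$. We must therefore bound $\Delta=K'(\kappa)-K'(0)\ge0$. For $0\le u\le1$, Jensen's inequality gives

$$K''(u)\le\mathbb E[Z^2e^{uZ}\mid X]\ \mathbb E[e^{-uZ}\mid X].$$

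The right side has $L^2$ norm at most $\|Z^2e^{uZ}\|_4\|e^{-uZ}\|_4\le C$. This settles $\kappa\le1$.

For $\kappa\ge1$, convexity and $K(0)=0$ give $\Delta\le K(2\kappa)/\kappa-2K'(0)$. Write $K(2\kappa)=2\kappa^2+\log U$, where $\mathbb EU=1$. Since $(\log U)_+^2\le U$ and $\|K'(0)\|_2\le1$, we obtain $\|\Delta\|_2\le2\kappa+3\le5\kappa$. ∎

The second lemma will turn risk bounds into lower bounds on the marginal. For a fixed prior, put $\ell(b)=\mathbb E\log\psi(b+Z)$ and $\mu(b)=\ell'(b)=\mathbb Es(b+Z)$. Stein's identity reads

$$R(h,b)=1+2\mu'(b)+\mathbb Es(b+Z)^2. \tag{A.8}$$

**Lemma A.3.** *For every prior with Bayes rule $h$:*

1. *$\ell(x)-R(h,x)^{1/2}\le\log\psi(x)\le\ell(x)+\frac12$.*
2. *$s(x)^2\le2R(h,x)$.*
3. *If $R(h,\cdot)\le1+\beta^2$ on $[b-d,b+d]$, where $\beta\ge0$, then $|\mu(b)|\le\max(2\beta,4/d)$.*

*Proof.* For the upper bound in part 1, apply (A.3) with $z=Z$ and take expectations. For the lower bound, apply (A.3) at $x+Z$ with $z=-Z$, and use $\mathbb E[Zs(x+Z)]\le R(h,x)^{1/2}-1$.

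For part 2, monotonicity of $h$ gives $|h(x+Z)-x|\ge|s(x)|$ whenever $Z$ has the sign of $s(x)$.

For part 3, (A.8) gives $2\mu'+\mu^2\le\beta^2$. If $\mu(b)<-2\beta$, then $\mu$ decreases on $[b,b+d]$ with $\mu'\le-\mu^2/4$. So $1/\mu$ stays negative while increasing at rate at least $1/4$, which forces $|\mu(b)|\le4/d$. If $\mu(b)>2\beta$, argue in the same way on $[b-d,b]$. ∎

*Proof of Proposition 4.1.* The claims are immediate for $M=0$, taking $\rho_0>1$. Let $M>0$.

*Step 1: prior tails and risk bounds.* For $q<\infty$ we first prove

$$J\le C\rho^{-2},\qquad\pi_M(|b|\ge x)\le Ce^{-c(x/\rho)^r}, \tag{A.9}$$

$$R(h_M,b)\le1+C\rho^{-2}(1+|b|/\rho)^q\qquad\text{if }\rho\ge\rho_0. \tag{A.10}$$

*Case $0<q<\infty$.* A smooth prior on $[-M^{1/q},M^{1/q}]$ and the bound $J\le1$ give $J\le C\rho^{-2}$. By Markov's inequality, $\psi_M$ gives mass at least $1/4$ to $[-C\rho,C\rho]$. So (A.1) gives $J\ge c\rho^{-2}$.

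Apply the subgradient inequality for $\lambda$ at the states $M/2$ and $K(1+M)$, with $K$ a large constant. This gives

$$\alpha:=J+\lambda M\le C\rho^{-2},\qquad\lambda\ge c\rho^{-q-2}.$$

For $M\ge1$ the first bound implies $\lambda\le C\rho^{-q-2}$, and (A.10) follows from (A.5).

Next, $R(h_M,b)-1=\lambda|b|^q-\alpha$ for $\pi_M$-almost every $b$. Let $x\ge C\rho$, with $C$ large enough that $\lambda x^q\ge4\alpha$. Apply Lemma A.2 with

$$C_0\kappa^2=\lambda x^q/4,\qquad\theta(b)=\kappa\min\{(|b|-x)_+,\,x\}.$$

The factor $R-1-C_0\kappa^2$ is at least $\lambda x^q/2$ where $|b|\ge x$. It is at least $-\lambda x^q/2$ elsewhere, and there $\theta=0$. Hence $\pi_M(|b|\ge2x)\le e^{-\kappa x}$. Since $\kappa x\ge c(x/\rho)^r$, this proves (A.9).

*Case $q=0$.* Here $J=\rho^{-2}$. Put $t=\lambda(1-M)-J$. By (A.5), $R(h_M,\cdot)\le1+t$, with equality $\pi_M$-almost everywhere away from zero. At the atom, $(1-M)(1-R(h_M,0))=J+tM$.

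Lemma A.3 gives $|\mu|\le2t_+^{1/2}$. Integrate (A.8) against $\psi_M(b)\,db$ and integrate the term $\mu'$ by parts. Since $\psi_M*\phi\ge\psi_M/\sqrt2$, we obtain

$$J/\sqrt2\le t_++4(t_+J)^{1/2}.$$

Thus $t>0$ and $J\le Ct$. Lemma A.2 with $C_0\kappa^2=t/2$ and $\theta(b)=\kappa\min(|b|,x)$ now gives

$$\tfrac t2\,e^{\kappa x}\,\pi_M(|b|\ge x)\le J+tM+\tfrac t2\le Ct.$$

Since $\sqrt t\ge c/\rho$, this proves (A.9). It also shows that $\psi_M$ gives mass at least $1/2$ to $|x|\le C(1+t^{-1/2})$. By (A.1), $\rho\le C(1+t^{-1/2})$. So $t\le C\rho^{-2}$ for large $\rho$, which is (A.10).

*Step 2: part 1.* Let $X\sim\psi_M$. Since $\rho\ge1$, (A.9) gives $\mathbb P(|X|\ge x)\le Ce^{-c(x/\rho)^a}$. For $q=\infty$, this bound follows from $|b|\le\rho$, and a smooth prior on $[-M,M]$ gives $J\le C\rho^{-2}$. In all cases, Cauchy–Schwarz yields

$$\psi_M(x)\le\int_{|y|\ge|x|}|\psi_M'(y)|\,dy\le\big(J\,\mathbb P(|X|\ge|x|)\big)^{1/2},$$

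which is part 1.

*Step 3: part 2.* Let $q<\infty$. By (A.10) and Lemma A.3 with $d=\rho$,

$$|\mu(b)|\le C\rho^{-1}(1+|b|/\rho)^{q/2},\qquad|\ell(b)-\ell(0)|\le C(1+|b|/\rho)^r.$$

By Step 2, some $|x_0|\le C\rho$ has $\psi_M(x_0)\ge c/\rho$. Lemma A.3 then gives $\ell(x_0)\ge-\log\rho-C$, and hence $\log\psi_M(x)\ge-\log\rho-C(1+|x|/\rho)^r$ for all $x$.

Let $q=\infty$ and $M\ge1$. On $[-M,M]$ the risk is at most one, so $\ell$ is concave there by (A.8). It is also even, because $\pi_M$ is unique, and so its maximum on this interval is at zero. The interval has $\psi_M$-mass at least $1/4$. Thus $\ell(0)\ge-\log\rho-C$. Lemma A.3 gives $|\mu|\le8/M$ on $[-M/2,M/2]$, and then $\log\psi_M\ge-\log\rho-C$ on that interval. It contains $[-\rho/4,\rho/4]$.

*Step 4: part 3.* The case $q=\infty$ is immediate. For $2<q<\infty$, (A.4) with $K=C\rho$ gives $R(h_M,b)\le C(b^2+\rho^2)$. Equality in (A.5) then yields $\rho^{-q-2}|b|^q\le C(b^2+\rho^2)$ for $\pi_M$-almost every $b$. Hence $|b|\le\rho$ or $|b|^{q-2}\le C\rho^{q+2}$.

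*Step 5: part 4.* The bound follows from Lemma A.3 and (A.10). Integrating (A.8) over $[-1,1]$ and using the bound on $\mu$ from Step 3 gives $\int_{-1}^1\mathbb Es_M(b+Z)^2\,db\le C/\rho$. So $s_M\to0$ in $L^2$ on compact sets. Since $x+s_M(x)$ is monotone and its limit is continuous, the convergence is locally uniform. ∎

Both theorems of Section 4 use the following inequalities, which hold for every data set. Put $\hat\rho=\rho(\hat M)$ and $T=(p^{-1}\sum_i|D_i|^r)^{1/r}$, with $T=\max_i|D_i|$ if $q=\infty$.

**Lemma A.4.** *For all $p\ge1$ and all $\mathbf D$,*

$$p^{-1}\|\hat h(\mathbf D)-\mathbf D\|^2\le\gamma\log p+2\log(1+\gamma\log p)+C. \tag{A.11}$$

*If $q\le2$, then $\hat\rho\ge cT$. If $q>2$, then*

$$\max_i|h_{\hat M}(D_i)|\le C\exp\Big(\frac{\|\mathbf D\|^2}{2\gamma p}\Big). \tag{A.12}$$

*Proof.* Let $C_1$ be the constant $C$ in part 1 of Proposition 4.1, and set $W=\log(C_1/\hat\rho)-L_p(\hat M)$. That bound and (A.3) give

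$$p^{-1}\sum_i|D_i/\hat\rho|^a\le CW,\qquad p^{-1}\|\hat h(\mathbf D)-\mathbf D\|^2\le2W.$$

Since $a\le r$, comparison of the $\ell_r$ and $\ell_a$ norms yields $T/\hat\rho\le p^{\gamma/2}(CW)^{1/a}$.

Now compare $\hat M$ with the state of scale $\max(\rho_0,4T)$. Part 2 of Proposition 4.1 gives $L_p(\hat M)\ge-\log(1+T)-C$. Using $\hat\rho\ge1$ and $a\ge1$,

$$W\le\log(1+T/\hat\rho)+C\le\frac\gamma2\log p+\log(1+W)+C.$$

This first gives $W\le\gamma\log p+C$. Substituting back gives (A.11). If $q\le2$, then $\gamma=0$, so $W\le C$ and $T/\hat\rho\le C$.

Finally, compare $\hat M$ with the state zero:

$$\log(C_1/\hat\rho)\ge L_p(\hat M)\ge-\|\mathbf D\|^2/(2p)-C.$$

A posterior mean lies in the convex hull of the support of the prior. So (A.12) follows from part 3 of Proposition 4.1. ∎

*Proof of Theorem 4.2.* We have $\mathbb E|D_1|^r=\infty$, so $T\to\infty$ almost surely. By Lemma A.4, $\hat\rho\to\infty$, and $p^{-1}\sum_i|D_i/\hat\rho|^q\le C$ because $q<r$. For every $K$, part 4 of Proposition 4.1 gives, for large $p$,

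$$p^{-1}\sum_is_{\hat M}(D_i)^2\le\sup_{|x|\le K}s_{\hat M}(x)^2+Cp^{-1}\#\{i:|D_i|>K\}+C\hat\rho^{-2}.$$

The upper limit of the right side is at most $C\,\mathbb P(|D_1|>K)$. Letting $K\to\infty$ shows that the left side tends to zero almost surely. It is bounded by (A.11), so its expectation tends to zero too. The triangle inequality then gives $B_p\to1$.

Since $q<r$, there is a prior with finite cost and infinite moment of order $r$. Mixing it with $\delta_0$ places it in any $\Gamma(M)$ with $M>0$. ∎

*Proof of Theorem 4.3.* By the triangle inequality and (A.11),

$$R_p(\hat h,\mathbf b)^{1/2}\le1+\big(\gamma\log p+2\log(1+\gamma\log p)+C\big)^{1/2}.$$

This proves part 1 and the upper bound in part 2.

For the lower bound, take $\mathbf b=(\sqrt{\gamma p\log p},0,\dots,0)$. Then $\|\mathbf D\|^2/p$ has mean $\gamma\log p+1$ and variance $O(p^{-1}\log p)$. It is thus at most $\gamma\log p+2$ with probability $1-O(p^{-1}\log p)$. On this event, (A.12) gives $|h_{\hat M}(D_1)|\le C\sqrt p$. The first coordinate alone yields, for large $p$,

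$$R_p(\hat h,\mathbf b)\ge\big(1-O(p^{-1}\log p)\big)\big(\sqrt{\gamma\log p}-C\big)^2=\gamma\log p-O\big(\sqrt{\log p}\big).$$

For part 3, let $m$ be large and put $V=2\gamma\log(m/\log m)$. Let $\pi^{(m)}$ give mass $V/m^2$ to $m$ and the rest to zero. Then $\|\mathbf D\|^2/p\to V+1$ almost surely. By (A.12), all coordinates of $\hat h$ are eventually at most $Cm/\log m$ in absolute value. The fraction of coordinates with $b_i=m$ tends to $V/m^2$. By Fatou's lemma, the lower limit of the risk is at least

$$V(1-C/\log m)^2=(2\gamma-o(1))\log m.\qquad∎$$
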